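\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}\def\bR{\mathbb{R}}
\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\cG{\mathcal{G}}\def\cP{\mathcal{P}}
\def\vs{\varsigma}\def\ve{\varepsilon}

\title{Sharp lower bounds on the number of measurements\\ in hypothesis testing for some linear SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many measurements are needed to reproduce the statistical errors of the continuous time likelihood ratio test for the drift of a stochastic fractional heat equation with additive noise and zero initial data. The simple hypotheses $\theta_0<\theta_1$ and the significance level are fixed. The first $N$ Fourier modes are available on $[0,T]$, with $T$ bounded away from zero, and $S=\theta_0T\sum_{k\le N}\lambda_k^{2\beta}$ tends to infinity, where $\lambda_k^{2\beta}$ are the eigenvalues of the fractional Laplacian. Measurements are noiseless, and may be taken adaptively and in any order. A test with a fixed budget can keep the level and attain the optimal Type~II error up to a factor $1+o(1)$ if and only if the budget is of larger order than $S^{3/2}$, for point values of the modes, or $S^{4/3}$, for general linear functionals. If the expected number of measurements is counted instead, the optimal orders drop to $S^{5/4}$ and $S^{7/6}$. We find the exact asymptotic constants in all four cases.

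\bigskip
\noindent{\bf Keywords:} hypothesis testing for SPDEs; discrete sampling; adaptive design; sequential test; lower bounds; fractional heat equation.

\smallskip
\noindent{\bf MSC2020:} 60H15, 62M02, 62L05, 62L10.
\end{abstract}

\section{Introduction}

The spectral approach to inference for parabolic SPDEs, which goes back to \cite{HKR}, treats the first $N$ Fourier modes of the solution as known at every instant of an interval $[0,T]$; see the survey \cite{C18}. Tests of a simple hypothesis about the drift in this model were introduced by Cialenco and Xu \cite{CX15}. The Type~II errors are exponentially small, and they compare two tests through the \emph{ratio} of these errors. In \cite{CX14} they constructed a likelihood ratio test whose Type~I error is at most $(1+\varrho)\alpha$ under explicit conditions on $T$ and $N$. They also proposed to carry such results over to discrete data, and left the rates open \cite[Section 5]{CX14}. Our goal is to find the limits of that program. How many numbers must be read off the trajectory, by any method, to obtain the errors of the continuous time test?

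Later work on discretely sampled SPDEs has dealt mainly with estimation. Sufficient conditions on a uniform time grid for asymptotic normality of the discretized maximum likelihood estimator are given in \cite{CDK}, and lower bounds on estimation rates in \cite{HT}. In signal detection, sampling designs for deterministic signals were studied in \cite{CM}. Error exponents for noisy Gauss--Markov signals, sampled at times that do not depend on the data, were found in \cite{STP,HMR}. Exponents are too coarse for our question. With $S$ as in the abstract, the exponent determines the Type~II error only up to a factor $e^{o(S)}$, and we will see that any budget $n\gg S$ preserves it.

For fixed $\theta_0<\theta_1$ and $\alpha$, zero initial data and $T$ bounded away from zero, we prove that the cost of keeping the level $\alpha$ and the optimal Type~II error, up to a factor $1+o(1)$ as $S\to\infty$, is as follows.
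\begin{center}
\begin{tabular}{lcc}
\hline
 & fixed budget & expected number under the null\\
\hline
point values of the modes & $n\gg S^{3/2}$ & $\asymp S^{5/4}$\\
linear functionals of the modes & $n\gg S^{4/3}$ & $\asymp S^{7/6}$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for all adaptive and randomized procedures. They are attained, with their constants, by procedures that may read the trajectory in any order. To our knowledge the results are new also for $N=1$.

Several ingredients are borrowed. Allocating points by a $2/3$ power rule is due to Sacks and Ylvisaker \cite{SY}; for its path dependent form see M\"uller-Gronbach \cite{MG}. Gaussian conditioning under adaptive measurements, and the role of eigenfunctionals, are standard in average case complexity \cite{TWW}. Refining only while a decision is in doubt is Wald's principle \cite{Wald}, and is used near a threshold in nested simulation \cite{GH}. The main new steps are the conversion of a random, design dependent approximation error into a ratio of exponentially small probabilities (Lemma~\ref{lem:transfer}), and the analysis of the expected cost (Theorem~\ref{th:random}).

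Sections~\ref{sec:setup} and \ref{sec:cond} contain the setting and the auxiliary results. Fixed budgets are treated in Section~\ref{sec:fixed}, where we also find the cost of matching the test of \cite{CX14}. Random budgets are treated in Section~\ref{sec:random}, and the uniform time grid in Section~\ref{sec:grid}. Section~\ref{sec:end} discusses the limitations of the results.

\subsection{The model and the measurement schemes}\label{sec:setup}

Let $h_k$ be the orthonormal Dirichlet eigenfunctions of $-\Delta$ on a smooth bounded domain in $\bR^d$, with nondecreasing eigenvalues $\lambda_k^2$. By Weyl's law, $\lambda_kk^{-1/d}$ has a finite positive limit. For $\beta,\sigma>0$ and $\gamma\ge0$, consider
\[
dU+\theta(-\Delta)^\beta U\,dt=\sigma\sum_{k\ge1}\lambda_k^{-\gamma}h_k\,dw_k,\qquad U(0)=0,
\]
where the $w_k$ are independent Brownian motions. The Fourier modes solve
$du_k=-\theta\lambda_k^{2\beta}u_k\,dt+\sigma\lambda_k^{-\gamma}dw_k$.
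We test $\mathscr H_0:\theta=\theta_0$ against $\mathscr H_1:\theta=\theta_1$ using $u_1,\dots,u_N$ on $[0,T]$, and write $\bP_0,\bP_1$ for the two laws. The numbers $0<\theta_0<\theta_1$ and $\alpha\in(0,1)$ are fixed. Put
\[
r=\frac{\theta_1}{\theta_0},\qquad q=r^2-1,\qquad S_k=\theta_0\lambda_k^{2\beta}T,\qquad S=\sum_{k=1}^NS_k,\qquad \vs=q\sqrt{S/8}.
\]
Thus $S=\theta_0MT$ in the notation of \cite{CX14}. \emph{All limits are taken along an arbitrary sequence of pairs $(N,T)$ with $\inf T>0$ and $N+T\to\infty$.} Then $S\to\infty$ and $N=o(S)$. Constants do not depend on $N$, $T$ or the budget. We denote by $\varphi$ the standard normal density and by $z_\alpha$ its upper $\alpha$-quantile.

A \emph{measurement of type $2$} is a value $u_k(t)$ with $k\le N$ and $t\le T$. A \emph{measurement of type $3$} is any continuous linear functional of $(u_1,\dots,u_N)\in C([0,T];\bR^N)$. The labels are the orders of convergence that appear below. A \emph{scheme of type $p$} takes measurements of type $p$ one after another, stops after an almost surely finite number $\tau$ of them, and accepts or rejects $\mathscr H_0$. Each choice, including when to stop, is a measurable function of the earlier results and of an independent randomization.

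The processes $v_k(t)=\sigma^{-1}\theta_0^{1/2}\lambda_k^{\beta+\gamma}u_k\big(t/(\theta_0\lambda_k^{2\beta})\big)$, $0\le t\le S_k$, are independent Ornstein--Uhlenbeck processes with unit noise. Their rate is $1$ under $\bP_0$ and $r$ under $\bP_1$. By the formulas of Girsanov and It\^o, the log-likelihood ratio is
\[
\ell=\frac{(r-1)S}2-\frac{Q(v,v)}2,\qquad
Q(v,v')=\sum_{k=1}^N\Big(q\int_0^{S_k}v_kv'_k\,dt+(r-1)v_k(S_k)v'_k(S_k)\Big).
\]
Under $\bP_0$, the Cameron--Martin space $H$ of $v$ consists of the functions $e=(e^1,\dots,e^N)$ with $e^k\in H^1(0,S_k)$ and $e^k(0)=0$, with norm
\[
\|e\|^2=\sum_k\int_0^{S_k}(\dot e^k+e^k)^2dt=\sum_k\Big(\int_0^{S_k}\big((\dot e^k)^2+(e^k)^2\big)dt+e^k(S_k)^2\Big).
\]
The form $Q$ defines a positive trace class operator $A$ on $H$, with eigenvalues $q\ge a_1\ge a_2\ge\dots>0$ and orthonormal eigenvectors $e_j$. The variables $g_j=Q(e_j,v)/a_j$ are measurements of type $3$. Under $\bP_0$ they are independent standard normals, and $Q(v,v)=\sum_ja_jg_j^2$.

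On the subspace $\{e:e^k(S_k)=0\text{ for all }k\}$, which has codimension $N$, the eigenvalues of $Q$ are $q/(1+\pi^2j^2/S_k^2)$, with $j\ge1$ and $k\le N$. The min--max principle therefore gives
\begin{equation}\label{eq:count}
\Big|\#\{j:a_j>a\}-\frac S\pi\sqrt{q/a-1}\Big|\le N,\qquad 0<a<q.
\end{equation}

Define $t_*$ by $\bP_0(\ell>t_*)=\alpha$. By the Neyman--Pearson lemma, the smallest Type~II error at level $\alpha$ under continuous observation is $\cE^*(\alpha)=\bP_1(\ell\le t_*)$. Expansions of this kind of probability are the subject of \cite{CX15}. We need the following version, valid for all $\beta$ and $d$. Put $f_*=\varphi(z_\alpha)/\vs$, which is of order $S^{-1/2}$.

\begin{lemma}\label{lem:llt}
We have $\bE_0\ell=-(r-1)^2S/4+O(N)$, and the $\bP_0$-density of $(\ell-\bE_0\ell)/\vs$ converges uniformly to $\varphi$. In particular, the $\bP_0$-density $f$ of $\ell$ is at most $Cf_*$ everywhere, and is $(1+o(1))f_*$ at distance $o(\vs)$ from $t_*$. Moreover,
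\begin{equation}\label{eq:bench}
t_*=\bE_0\ell+\vs(z_\alpha+o(1)),\qquad \cE^*(\alpha)=(1+o(1))f_*e^{t_*}.
\end{equation}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:count} against $da$ and $2a\,da$, we get $\sum a_j=qS/2+O(N)$ and $\sum a_j^2=q^2S/4+O(N)$. This gives the mean, and shows that the variance is $\vs^2+O(N)$. Since $a_j\le q$, Lyapunov's central limit theorem applies. For large $S$, at least $S/4$ of the $a_j$ exceed $q/2$. Hence the characteristic function of $\ell/\vs$ has modulus
\[
\prod_j(1+a_j^2u^2/\vs^2)^{-1/4}\le(1+2u^2/S)^{-S/16}\le(1+u^2/8)^{-1}.
\]
Fourier inversion and dominated convergence give uniform convergence of the densities. The remaining claims follow, since $\cE^*(\alpha)=\int_{-\infty}^{t_*}e^yf(y)\,dy$.
\end{proof}

We compare schemes with the true errors of continuous time tests, and not with upper bounds for them.\footnote{By \eqref{eq:bench}, $\ln\cE^*(\alpha)\sim-(\theta_1-\theta_0)^2MT/(4\theta_0)$ at every fixed level. So the Type~II bound in Theorem~2.2 of the arXiv version of \cite{CX14}, whose exponent has $16\theta_0^2$ in place of $4\theta_0$, cannot hold as printed for $\theta_0<1/4$ and large $T$. We do not use it.}

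\subsection{The likelihood ratio given the measurements}\label{sec:cond}

Fix a scheme, and let $\cG$ be the $\sigma$-algebra generated by its randomization and its results. Each measurement, restricted to $H$, is the inner product with some vector. Let $V\subset H$ be the random span of these vectors, so that $\dim V\le\tau$.

Under $\bP_0$ and given $\cG$, we have $v=m+\tilde v$, where $m\in V$ is $\cG$-measurable and $\tilde v$ is centered Gaussian with Cameron--Martin space $V^\perp$ (cf.\ \cite{TWW}). This follows by induction. Given the past, the next functional is fixed. Unless it is redundant, it reveals the coordinate of $\tilde v$ along one unit vector of $V^\perp$, which is standard normal and independent of the other coordinates. For random $\tau$ one argues on each event $\{\tau=i\}$. The same induction shows that if $\tau\le n$ for an integer $n$, then $\|m\|^2$ is stochastically dominated by a $\chi^2_n$ variable.

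Let $c_1\ge c_2\ge\dots$ and $e_j'$ be the eigenvalues and orthonormal eigenvectors of $Q$ restricted to $V^\perp$, and let $b_j=Q(m,e_j')$. Note that $c_1\le q$. With $\hat\ell=\bE_0[\ell\mid\cG]$, we have
\[
D:=\ell-\hat\ell=-\sum_j\Big(\frac{c_j}2(\xi_j^2-1)+b_j\xi_j\Big),\qquad
s^2:=\bE_0[D^2\mid\cG]=\sum_j\Big(\frac{c_j^2}2+b_j^2\Big),
\]
where, given $\cG$, the $\xi_j$ are independent standard normals. For $\operatorname{Re}z>-1/c_1$,
\begin{equation}\label{eq:mgf}
\ln\bE_0[e^{zD}\mid\cG]=\frac12\sum_j\Big(zc_j-\ln(1+zc_j)+\frac{z^2b_j^2}{1+zc_j}\Big).
\end{equation}
We denote by $x$ the value of \eqref{eq:mgf} at $z=1$. It is the conditional Kullback--Leibler information in the part of the trajectory that has not been read. The log-likelihood ratio of the measurements is
\begin{equation}\label{eq:lG}
\ell_\cG=\ln\bE_0[e^\ell\mid\cG]=\hat\ell+x=\ell-D+x.
\end{equation}

\begin{lemma}\label{lem:cond}
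For every scheme the following hold.
\begin{enumerate}
\item[(a)] $s^2/(2+2c_1)\le x\le s^2/2$.
\item[(b)] $\bE_0[e^{\pm D/(3s)}\mid\cG]\le e^{1/9}$, and $\bP_0(|D|\ge3us\mid\cG)\le3e^{-u}$ for $u\ge0$.
\item[(c)] $\ln\bE_0[e^{iuD}\mid\cG]=-u^2s^2/2+O(|u|^3c_1s^2)$ for $u\in\bR$.
\item[(d)] If $E\in\cG$ and $W$ is a number with $3s\le W$ on $E$, then for all $t\in\bR$,
\[
\bP_0(|\hat\ell-t|\le W,\,E)\le CWf_*,\qquad
\big|\bP_0(\hat\ell>t,\,E)-\bP_0(\ell>t,\,E)\big|\le CWf_*.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (c) follow from \eqref{eq:mgf} and the identity $y-\ln(1+y)=\int_0^yt(1+t)^{-1}dt$. The same identity shows that \eqref{eq:mgf} is at most $z^2s^2$ for real $z$ with $|z|c_1\le1/2$. Since $c_1\le\sqrt2s$, we may take $z=\pm1/(3s)$, and (b) follows.

On $E$, Chebyshev's inequality gives $\bP_0(|D|\le W\mid\cG)\ge8/9$. Hence
\[
\tfrac89\,\bP_0(|\hat\ell-t|\le W,\,E)\le\bP_0(|\ell-t|\le2W)\le CWf_*.
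\]
If exactly one of $\ell,\hat\ell$ exceeds $t$, and $iW\le|\hat\ell-t|<(i+1)W$, then $|D|\ge iW$. By (b) and the last display, this happens within $E$ with probability at most $Ce^{-i}Wf_*$. Summing over $i\ge0$ proves (d).
\end{proof}

\section{The case of a fixed number of measurements}\label{sec:fixed}

Let $\cE_p(n,\alpha)$ be the infimum of the Type~II errors of all schemes of type $p$ with $\tau\le n$ and Type~I error at most $\alpha$.

Identity \eqref{eq:lG} indicates what to expect. Under the null, $\ell_\cG$ exceeds $\ell$ by $x$, up to a centered error of order $\sqrt x$. The critical value must then be raised by about $x$, and by \eqref{eq:bench} this should multiply the Type~II error by $e^x$. The smallest $x$ that can be achieved with $n$ measurements turns out to be asymptotic to
\[
x_p(n)=\kappa_p\frac{S^{p+1}}{n^p},\qquad
\kappa_2=\frac{q^2\mu^3}{24},\qquad \kappa_3=\frac{q^2}{12\pi^4},\qquad \mu=\frac{\Gamma(5/6)}{\sqrt\pi}.
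\]
Here $\mu$ is the absolute moment of order $2/3$ of the stationary law $\mathcal N(0,1/2)$.

\begin{theorem}\label{th:fixed}
Let $p\in\{2,3\}$. If $n/S\to\infty$, then
\begin{equation}\label{eq:main}
\ln\frac{\cE_p(n,\alpha)}{\cE^*(\alpha)}=x_p(n)+o\big(1+x_p(n)\big).
\end{equation}
For an arbitrary sequence of budgets, $\cE_p(n,\alpha)/\cE^*(\alpha)\to1$ if and only if $n/S^{1+1/p}\to\infty$.
\end{theorem}

The proof uses two lemmas. The first bounds $x$ path by path, which is why adaptive schemes can be included.

\begin{lemma}\label{lem:design}
Let $p\in\{2,3\}$ and $\ve\in(0,1)$. There is a constant $K$ such that, for all large $S$, one can find
\begin{itemize}
\item an event $\Omega_\ve$ with $\bP_0(\Omega_\ve^c)\le K/S$,
\item a nonrandom set $\cD_0$ of at most $KS$ measurements of type $p$,
\item for each real $n\ge KS$, a set $\cD(n)\supset\cD_0$ of at most $n+KS$ measurements of type $p$, determined by the results of $\cD_0$,
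\end{itemize}
such that the following hold for every scheme of type $p$.
\begin{enumerate}
\item[(i)] If its measurements include $\cD_0$, then $x\ge(1-\ve)x_p(\tau+KS)$ on $\Omega_\ve$.
\item[(ii)] If its measurements form a finite union of sets $\cD(n)$, with possibly random $n$, then on $\Omega_\ve$ we have $s^2\le2(1+\ve)x_p(n)$ and $c_1\le K(S/n)^2$ for each of these $n$.
\item[(iii)] If its measurements include $\cD(n)$ and $\tau\le n'$, where $n\le n'$ are nonrandom, then $s^2\le K(n'/n)x_p(n)$ and $c_1\le K(S/n)^2$ with $\bP_0$-probability at least $1-K/S$.
\end{enumerate}
\end{lemma}

\begin{proof}
All assertions remain true when $K$ is increased.

\emph{Linear functionals.} Let $\Omega_\ve$ be the whole space, $\cD_0=\emptyset$, and $\cD(n)=\{g_j:j\le\lceil n\rceil\}$. By \eqref{eq:count}, $a_j=q/(1+\pi^2(j+O(N))^2/S^2)$. So, if $K$ and $S$ are large and $n\ge KS$, both
\[
\frac14\sum_{j>n}a_j^2\qquad\text{and}\qquad\frac12\sum_{j>n}\big(a_j-\ln(1+a_j)\big)
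\]
lie between $(1-\ve)x_3(n)$ and $(1+\ve)x_3(n)$.

The min--max principle gives $c_j\ge a_{j+\tau}$. Dropping the $b_j$ from \eqref{eq:mgf} then proves (i). In (ii), the space $V$ is spanned by leading eigenvectors of $A$. Hence $b_j=0$ and the $c_j$ are the remaining eigenvalues, which proves the claim. In (iii), $V^\perp$ lies in the closed span of $\{e_j:j>\lceil n\rceil\}$. Therefore $c_j\le a_{j+\lceil n\rceil}$ and
\[
\sum_jb_j^2\le a_{\lceil n\rceil+1}^2\|m\|^2\le C(S/n)^4\|m\|^2.
\]
By Chebyshev's inequality, $\|m\|^2\le2n'$ with probability at least $1-2/n'$, and (iii) follows.

\emph{Point values.} Fix a small $\delta>0$. Cut each $[0,S_k]$ into \emph{cells} $I$ of length $\delta$, the last one possibly shorter, and let $\cD_0$ consist of the values at their right endpoints. Let $\underline v_I$ and $\overline v_I$ be the minimum and maximum of $|v_k|$ on $I$. Put $\omega_I=(v_I^2+\delta)^{1/3}$, where $v_I$ is the value at the left endpoint.

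We first prove a law of large numbers. Let $F_I$ be one of
\begin{equation}\label{eq:three}
\underline v_I^{2/3},\qquad\omega_I,\qquad(\overline v_I^2+\delta)/\omega_I^2,
\end{equation}
and let $\bar F$ be its mean for a full cell of the stationary process. As $\delta\to0$, each of the three means tends to $\mu$. For the first two this is dominated convergence. For the third, note that
\[
\omega_I^{1/2}\le(\overline v_I^2+\delta)^{1/2}/\omega_I\le\omega_I^{1/2}+\delta^{-1/3}\sup_I|v_k-v_I|,
\]
and the last term has $L^2$ norm $O(\delta^{1/6})$.

For fixed $\delta$, the $F_I$ are bounded in $L^2$, and $\bE_0F_I\to\bar F$ as a full cell moves away from the origin. Since $N=o(S)$, the mean of $S^{-1}\sum_I|I|F_I$ tends to $\bar F$. Gebelein's inequality \cite{Geb} states that the correlation of square integrable functions of two jointly normal variables is at most the absolute correlation of the variables. With the Markov property, it gives $|\mathrm{Cov}(F_I,F_{I'})|\le Ce^{-\mathrm{dist}(I,I')}$ for cells of the same mode. Different modes are independent, so $S^{-1}\sum_I|I|F_I$ has variance $O(1/S)$. Thus, given $\ve'>0$, for every small fixed $\delta$ and all large $S$, the event
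\[
\Omega_\ve=\Big\{\Big|S^{-1}\sum_I|I|F_I-\mu\Big|\le\ve'\ \text{ for all three choices in \eqref{eq:three}}\Big\}
\]
has probability $1-O(1/S)$. We take $\ve'$, and then $\delta$, small enough in terms of $\ve$.

Now let the measured points include $\cD_0$. They divide the cells into at most $\tau$ \emph{gaps} $J$. The space $V^\perp$ consists of the functions vanishing at the measured points. So the $c_j$ are the numbers $q/(1+\pi^2i^2/|J|^2)$, $i\ge1$, and
\begin{equation}\label{eq:cgap}
c_1\le\frac q{\pi^2}\max_J|J|^2,\qquad\sum_jc_j^2\le\frac{q^2}{90}\sum_J|J|^4.
\end{equation}
Given $\cG$, the restrictions of $\tilde v$ to the gaps are independent Ornstein--Uhlenbeck bridges. Identify $J$ with $[0,l]$, and let $v_-,v_+$ be the values at its ends. The conditional mean and covariance on $J$ are
\[
m(t)=\frac{v_-\sinh(l-t)+v_+\sinh t}{\sinh l},\qquad
k_J(t,t')=\frac{\sinh t\,\sinh(l-t')}{\sinh l}\ge0\quad(t\le t').
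\]
The coefficients of $v_\pm$ are nonnegative, and their sum lies in $[1/\cosh(l/2),1]$. Also,
\begin{equation}\label{eq:bgap}
\sum_jb_j^2=q^2\sum_J\iint_{J\times J}m(t)m(t')k_J(t,t')\,dt\,dt',\qquad
\iint_{J\times J}k_J=l-2\tanh\frac l2,
\end{equation}
and the last quantity lies between $(1-Cl^2)l^3/12$ and $l^3/12$. If $\underline v_I>0$, the path has constant sign on $I$. Writing $I$ for the cell containing $J$, we obtain from \eqref{eq:cgap}, \eqref{eq:bgap} and Lemma~\ref{lem:cond}(a) that
\begin{equation}\label{eq:sandwich}
(1-C\delta^2)\frac{q^2}{24}\sum_J\underline v_I^2|J|^3\le x\le\frac{s^2}2\le\frac{q^2}{24}\sum_J(\overline v_I^2+\delta)|J|^3,
\end{equation}
with $C$ depending only on $q$. By H\"older's inequality,
\[
\sum_J\underline v_I^2|J|^3\ge\tau^{-2}\Big(\sum_I|I|\,\underline v_I^{2/3}\Big)^3,
\]
and (i) follows.

To define $\cD(n)$, let $Z=\sum_I|I|\omega_I$, and divide each cell $I$ into $\lceil n|I|\omega_I/Z\rceil$ equal parts. This uses at most $n+S/\delta+N$ points. For any set of points containing $\cD(n)$ we have $|J|\le Z/(n\omega_I)$. Hence
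\begin{equation}\label{eq:pathwise}
\frac{s^2}2\le\frac{q^2Z^2}{24n^2}\sum_I|I|\frac{\overline v_I^2+\delta}{\omega_I^2},\qquad
c_1\le\frac{qZ^2}{\pi^2\delta^{2/3}n^2}.
\end{equation}
On $\Omega_\ve$ these bounds give both (ii) and (iii).
\end{proof}

The second lemma converts $x$ into a Type~II error. Some care is needed, for two reasons. A change of order $S^{-1/2}$ in the level already changes the Type~II error by a constant factor. Also, an adaptive scheme can make $x$ depend on the position of $\hat\ell$ relative to the critical value, so we cannot assume a local limit theorem for $\ell_\cG$.

\begin{lemma}\label{lem:transfer}
Let $0<x_0=o(S)$ and $\eta\to0$ be nonrandom, and let $K'$ be a constant. Consider schemes for which the event
\[
E=\{x_0\le x\le K'x_0,\ c_1\le\eta\}
\]
satisfies $\bP_0(E^c)=o(S^{-1/2})$. Then the smallest Type~II error $\cE_\cG$ of a level $\alpha$ test based on $\cG$ satisfies
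\[
\ln\big(\cE_\cG/\cE^*(\alpha)\big)\ge x_0+o(1+x_0).
\]
If the assumption holds with $K'=1+o(1)$, then this is an equality.
\end{lemma}

\begin{proof}
It suffices to prove the claims along a subsequence of any given subsequence. So we assume that $x_0\to\xi\in[0,\infty]$.

\emph{The case $\xi=\infty$.} By Lemma~\ref{lem:cond}(a), we have $3s\le W:=C\sqrt{x_0}$ on $E$. Here $W\to\infty$, $W=o(x_0)$ and $W=o(\vs)$. By Lemmas~\ref{lem:llt} and \ref{lem:cond}(d), for a large constant $C_1$ and all large $S$,
\[
\bP_0(\hat\ell>t_*-C_1W,\,E)\ge\alpha+f_*,\qquad
\bP_0(\hat\ell>t_*+C_1W,\,E)+\bP_0(E^c)\le\alpha.
\]
A level $\alpha$ test must accept on a part of the first event of $\bP_0$-probability at least $f_*$. On that event $\ell_\cG\ge t_*-C_1W+x_0$. Hence $\cE_\cG\ge f_*e^{t_*+x_0-C_1W}$.

By the second inequality, the test that accepts exactly on $E\cap\{\hat\ell\le t_*+C_1W\}$ has level $\alpha$. By Lemma~\ref{lem:cond}(d), its Type~II error is
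\[
\bE_0\big[e^{\hat\ell+x};\,\hat\ell\le t_*+C_1W,\,E\big]\le CWf_*e^{K'x_0}\sum_{i\ge0}e^{t_*+C_1W-iW}.
\]
Both claims now follow from \eqref{eq:bench}.

\emph{The case $\xi<\infty$.} Now $x$ and $s$ are bounded on $E$. Consider the measures
\[
\nu_S(dy,da)=f_*^{-1}\,\bP_0(\ell_\cG-t_*\in dy,\ x\in da,\ E).
\]
By Lemma~\ref{lem:cond}(d), the masses of the strips $[y,y+1]\times\bR$ are bounded uniformly in $y$ and $S$. Along a subsequence, $\nu_S$ converges vaguely to a measure $\nu$ on $\bR\times[\xi,K'\xi]$ whose masses on strips are also bounded. The integrals of a bounded function then converge, provided that it decays exponentially in $|y|$ and is continuous $\nu$-almost everywhere.

For $a\ge0$, put $\cP_a\psi(y)=\bE\psi(y+R_a)$, where $R_a\sim\mathcal N(-a,2a)$. These operators form a semigroup. Let $\psi$ be a Lipschitz function that tends exponentially fast to finite limits at $\pm\infty$. Then
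\begin{equation}\label{eq:gauss}
f_*^{-1}\,\bE_0\psi(\ell-t_*)=\int\cP_a\psi(y)\,\nu_S(dy,da)+o(1).
\end{equation}
Indeed, consider the difference $\bE_0[\psi(y-x+D)\mid\cG]-\cP_x\psi(y)$. By Lemma~\ref{lem:cond}(a),(c) and L\'evy's continuity theorem, it tends to zero uniformly in $y$ and uniformly on $E$. By Lemma~\ref{lem:cond}(b), it is bounded on $E$ by $Ce^{-|y|/C}$. Set $y=\ell_\cG-t_*$, and use \eqref{eq:lG}, the bound on strips, and $\bP_0(E^c)=o(f_*)$. This gives \eqref{eq:gauss}.

Define a measure $\nu'$ on $\bR$ by $\int\psi\,d\nu'=\int\cP_{a-\xi}\psi(y)\,\nu(dy,da)$. It is uniformly bounded on unit intervals, and hence tempered. For $\psi\in C_c^\infty(\bR)$, Lemma~\ref{lem:llt} and \eqref{eq:gauss} give $\int\cP_\xi\psi\,d\nu'=\int\psi\,dy$. Thus $\nu'$ and Lebesgue measure have the same convolution with $\mathcal N(-\xi,2\xi)$. The Fourier transform of this normal law is smooth and has no zeros. Therefore $\nu'$ is Lebesgue measure.

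Let $\chi(y)=\min(e^y,1)$ and $h(y)=\chi(y-\xi)-\cP_\xi\chi(y)$. Since $\int(\chi(y+u)-\chi(y))\,dy=u$, we have $\int h\,dy=0$. Since $\bE e^{R_a}=1$, Jensen's inequality gives $\cP_{a-\xi}\chi\le\chi$ for $a\ge\xi$. Hence $\chi(y-\xi)-\cP_a\chi(y)\ge\cP_{a-\xi}h(y)$, and by \eqref{eq:gauss},
\begin{equation}\label{eq:jensen}
\frac{\bE_0\chi(\ell_\cG-t_*-\xi)-\bE_0\chi(\ell-t_*)}{f_*}\longrightarrow
\int\big(\chi(y-\xi)-\cP_a\chi(y)\big)\,d\nu\ge\int h\,d\nu'=0.
\end{equation}
For every $t$ we have $\cE_\cG+\alpha e^t\ge\bE_0\min(e^{\ell_\cG},e^t)=e^t\,\bE_0\chi(\ell_\cG-t)$. On the other hand, $\bE_0\chi(\ell-t_*)=\alpha+e^{-t_*}\cE^*(\alpha)$. Taking $t=t_*+\xi$, we deduce from \eqref{eq:jensen} and \eqref{eq:bench} that $\cE_\cG\ge(e^\xi-o(1))\cE^*(\alpha)$.

Finally, let $K'=1+o(1)$. Then $\nu$ is Lebesgue measure on the line $a=\xi$. Fix $\ve>0$, and accept exactly on $E\cap\{\ell_\cG\le t_*+\xi+\ve\}$. Let $\alpha_S$ be the Type~I error of this test, and let $\psi(y)=\min(1,y^+/\ve)$. As $\alpha\ge\bE_0\psi(\ell-t_*)$, relation \eqref{eq:gauss} yields
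\[
\limsup\frac{\alpha_S-\alpha}{f_*}\le\int\big(\mathbf 1_{\{y>\xi+\ve\}}-\cP_\xi\psi(y)\big)dy=-\frac\ve2.
\]
So the test has level $\alpha$ for large $S$. Its Type~II error is
\[
f_*e^{t_*}\int e^y\mathbf 1_{\{y\le\xi+\ve\}}\,d\nu_S=(e^{\xi+\ve}+o(1))\,\cE^*(\alpha).
\]
Letting $\ve\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Take any level $\alpha$ schemes with $\tau\le n$, and fix $\ve\in(0,1/2)$. Let each scheme measure $\cD(\ve n)$ before it starts, without changing its decision. The total number of measurements is then at most $(1+\ve)n+KS$. By Lemma~\ref{lem:design}(i),(iii), Lemma~\ref{lem:transfer} applies with $x_0=(1-\ve)x_p((1+2\ve)n)$ and a constant $K'$ depending on $\ve$. Letting $\ve\to0$ gives the lower bound in \eqref{eq:main}.

For the upper bound, measure $\cD(n-KS)$, which has at most $n$ elements. On $\Omega_\ve$,
\[
(1-\ve)x_p(n+KS)\le x\le(1+\ve)x_p(n-KS),\qquad c_1\le KS^2/(n-KS)^2.
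\]
Let $\ve\to0$ so slowly that Lemma~\ref{lem:design} remains applicable, $K=o(n/S)$ and $K=o(\sqrt S)$. The equality case of Lemma~\ref{lem:transfer} gives the upper bound. The last assertion follows from \eqref{eq:main}, because $\cE_p(n,\alpha)$ is nonincreasing in $n$.
\end{proof}

In \cite{CX14} the level may exceed $\alpha$ by a fixed proportion $\varrho$. Any such tolerance changes the order of the budget. Let $n_p$ be the solution of $x_p(n_p)=\vs$, that is,
\begin{equation}\label{eq:np}
n_2=\Big(\frac{\sqrt2\,q\mu^3}{12}\Big)^{1/2}S^{5/4},\qquad
n_3=\Big(\frac{\sqrt2\,q}{6\pi^4}\Big)^{1/3}S^{7/6}.
\end{equation}

\begin{corollary}\label{cor:tol}
Let $p\in\{2,3\}$, fix $\alpha<\alpha'<1$, and let $\cE=e^{o(\sqrt S)}\cE^*(\alpha)$. The smallest $n$ with $\cE_p(n,\alpha')\le\cE$ is
\[
(1+o(1))\,(z_\alpha-z_{\alpha'})^{-1/p}\,n_p.
\]
\end{corollary}

\begin{proof}
Let $n=\lfloor cn_p\rfloor$ with $c>0$ fixed. Theorem~\ref{th:fixed} at level $\alpha'$ and \eqref{eq:bench} give
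$\ln(\cE_p(n,\alpha')/\cE)=\vs\,(c^{-p}+z_{\alpha'}-z_\alpha+o(1))$.
The claim follows by monotonicity in $n$.
\end{proof}

The test $R^0$ of \cite[Theorems 2.1 and 3.1]{CX14} rejects when $\ell$ is at least
\[
-\frac{(r-1)^2S}4+\frac q2\Big(\ln\alpha+\sqrt{\ln^2\alpha-S\ln\alpha}\Big)=\bE_0\ell+\vs\sqrt{2\ln(1/\alpha)}+O(N).
\]
Suppose that $N=o(\sqrt S)$, which holds if $N$ is bounded or $\beta/d>1/2$. By Lemma~\ref{lem:llt}, the Type~II error of $R^0$ is then $e^{o(\sqrt S)}\cE^*(\alpha_0)$, where $z_{\alpha_0}=\sqrt{2\ln(1/\alpha)}>z_\alpha$. So the smallest budget that matches this error, at the level $(1+\varrho)\alpha<1$ guaranteed in \cite{CX14}, is
\[
(1+o(1))\big(\sqrt{2\ln(1/\alpha)}-z_{(1+\varrho)\alpha}\big)^{-1/p}\,n_p.
\]

\section{The case of a random number of measurements}\label{sec:random}

We return to the exact level $\alpha$ and count the expected number of measurements. Put $Y=(t_*-\ell)/\vs$. By Lemma~\ref{lem:llt}, its $\bP_0$-density converges uniformly to $\varphi(y-z_\alpha)$.

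The two decisions have very different costs. Rejection is safe once $\hat\ell$ exceeds $t_*$ by a margin slightly larger than $s$, which is of order $\sqrt x$. Acceptance is safe only once $\ell_\cG=\hat\ell+x$ has come down to $t_*$. This requires $x\le\vs Y$, approximately, and hence about $n_pY^{-1/p}$ measurements. It suggests the constant
\[
J_p(\alpha)=\int_0^\infty y^{-1/p}\varphi(y-z_\alpha)\,dy<\infty.
\]

\begin{theorem}\label{th:random}
Let $p\in\{2,3\}$, and let $n_p$ be given by \eqref{eq:np}.
\begin{enumerate}
\item[(i)] Any schemes of type $p$ with Type~I error at most $\alpha+o(1)$ and Type~II error at most $e^{o(\sqrt S)}\cE^*(\alpha)$ satisfy
\[
\bE_0\tau\ge(J_p(\alpha)-o(1))\,n_p.
\]
\item[(ii)] For large $S$, there are schemes of type $p$ with Type~I error at most $\alpha$ and Type~II error $(1+o(1))\cE^*(\alpha)$, for which
\[
\bE_0\tau=(J_p(\alpha)+o(1))\,n_p,\qquad\bE_1\tau=o(n_p).
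\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\ve\in(0,1)$, and let the scheme also measure $\cD_0$, without changing its decision. We keep $\tau$ for the original count. Let $B$ be the acceptance event. By \eqref{eq:bench},
\[
\bP_0(B,\ \ell_\cG>t_*+\ve\vs)\le e^{-t_*-\ve\vs}\,\bP_1(B)\to0.
\]
By Chebyshev's inequality and Lemma~\ref{lem:cond}(a), with probability tending to one,
\[
|D|\le S^{1/8}s\le S^{1/8}\sqrt{2(1+q)x}\le\ve x+\ve\vs.
\]
We insert these two bounds into $\ell_\cG=t_*-\vs Y-D+x$ and use Lemma~\ref{lem:design}(i). On $B$, outside an event of $\bP_0$-probability $o(1)$, we get
\begin{equation}\label{eq:stop}
(1-\ve)^2\Big(\frac{n_p}{\tau+2KS}\Big)^p\le(1-\ve)\frac x\vs\le Y+2\ve.
\end{equation}
In particular $\bP_0(B,\,Y<-2\ve)\to0$ for every $\ve$. Since $Y$ has a bounded density, $\bP_0(B,\,Y\le0)\to0$. But $\bP_0(B)\ge1-\alpha-o(1)$ and $\bP_0(Y>0)=1-\alpha$. Hence $\bP_0(B^c,\,Y>0)\to0$, and \eqref{eq:stop} holds on $\{Y>0\}$ outside an event of probability $o(1)$. As $S=o(n_p)$, it follows that
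\[
\liminf\frac{\bE_0\tau}{n_p}\ge(1-\ve)^{2/p}\int_0^\infty(y+2\ve)^{-1/p}\varphi(y-z_\alpha)\,dy.
\]
We let $\ve\to0$ and use monotone convergence.

\smallskip
(ii) \emph{The scheme.} Fix $\ve\in(0,1/4)$, and let $n(a)=n_p(\vs/a)^{1/p}$, so that $x_p(n(a))=a$. There are four rounds. We write $\hat\ell_i,D_i,x^{(i)},s_i$ for the quantities of Section~\ref{sec:cond} computed from rounds $1,\dots,i$. They are defined whether or not the scheme has stopped earlier. Let $y=t_*-\hat\ell_1$. Round $i$ measures $\cD(n(\zeta_i))$, where
\[
\zeta_1=S^{3/5},\qquad\zeta_2=(1-2\ve)\min(y,S^{3/5}),\qquad\zeta_3=S^{1/5},\qquad\zeta_4=(\ln S)^{-4},
\]
except that round $2$ measures nothing if $y<S^{1/3}$. For large $S$, all these budgets exceed $KS$, and $\tau\le CS^{3/2}\ln^2S$ on every path.

Put $d_i=6s_i\ln S$ and $\eta=(\ln S)^{-1/2}$. After a round $i\le3$, we
\[
\text{reject if }\ \hat\ell_i-d_i>t_*+\eta,\qquad\text{accept if }\ \hat\ell_i+x^{(i)}\le t_*-\ln S,
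\]
and continue otherwise. After round $4$, we reject if $\hat\ell_4-d_4>t_*+\eta$ or $d_4>\eta$, and accept otherwise.

Let $\Omega'=\Omega_\ve\cap\{|D_i|\le d_i,\ i=1,\dots,4\}$. By Lemma~\ref{lem:cond}(b), $\bP_0(\Omega')=1-O(1/S)$. On $\Omega'$, Lemma~\ref{lem:design}(ii) gives $x^{(i)}\le s_i^2/2\le(1+\ve)\zeta_i$ for each round that is not skipped. Therefore, on $\Omega'$,
\[
d_1+d_2=o(S^{1/3}),\qquad d_3=o(S^{1/5}),\qquad d_4=o(\eta).
\]

\emph{Type~I error.} On $\Omega'$, a rejection implies $\ell>t_*+\eta$. By Lemma~\ref{lem:llt}, the Type~I error is at most $\alpha-(1-o(1))\eta f_*+O(1/S)$. This is less than $\alpha$ for large $S$.

\emph{Type~II error.} The variable $\hat\ell_i+x^{(i)}$ is a log-likelihood ratio. So acceptance after a given round $i\le3$ has $\bP_1$-probability at most $e^{t_*}/S$. Acceptance after round $4$ implies $d_4\le\eta$ and $\hat\ell_4\le t_*+2\eta$. Its $\bP_1$-probability is thus at most
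\[
\bP_1(\ell\le t_*+3\eta)+e^{t_*+2\eta}\,\bE_0\big[e^{D_4};\ D_4>d_4,\ d_4\le\eta\big].
\]
The first term is $(1+o(1))\cE^*(\alpha)$ by Lemma~\ref{lem:llt}. If $d_4\le\eta$, then $s_4\le1/6$, and Lemma~\ref{lem:cond}(b) bounds the conditional mean of $e^{2D_4}$ by $e^{1/9}$. It also bounds the conditional probability of $D_4>d_4$ by $3/S^2$. By the Cauchy--Schwarz inequality, the second term is $O(e^{t_*}/S)$. Since $e^{t_*}/S=o(\cE^*(\alpha))$, the Type~II error is as claimed.

\emph{Cost under the null.} The complement of $\Omega'$ contributes $o(n_p)$ to $\bE_0\tau$. So does round $1$, which costs $O(S^{1+2/(5p)})$. We now work on $\Omega'$.

If $y\le-S^{1/3}$, the scheme rejects after round $1$. If $y\ge S^{1/3}$, then $y=(1+o(1))\vs Y$ uniformly, and
\[
\hat\ell_2+x^{(2)}\le t_*-y+d_1+d_2+(1-\ve)y\le t_*-\ln S,
\]
so the scheme stops after round $2$ at the latest. The cost of round $2$ is at most $n((1-2\ve)y)+O(S^{1+2/(5p)})$ in this case, and zero otherwise. Its contribution to $\bE_0\tau$ is therefore at most
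\[
(1+o(1))(1-2\ve)^{-1/p}\,n_p\,\bE_0[Y^{-1/p};\,Y>0]+o(n_p).
\]
The expectation tends to $J_p(\alpha)$, by the uniform convergence of the densities.

Round $3$ is reached only if $|\ell-t_*|\le2S^{1/3}$, which has probability $O(S^{-1/6})$. Round $4$ is reached only if $t_*-\ln S-x^{(3)}<\hat\ell_3\le t_*+\eta+d_3$. This forces $|\ell-t_*|\le CS^{1/5}$, which has probability $O(S^{-3/10})$. These two rounds contribute
\[
O\big(S^{1+\frac4{5p}-\frac16}\big)+O\big(S^{1+\frac1p-\frac3{10}}\ln^2S\big)=o\big(S^{1+\frac1{2p}}\big),\qquad p=2,3.
\]
Thus $\limsup\bE_0\tau/n_p\le(1-2\ve)^{-1/p}J_p(\alpha)$.

\emph{Cost under the alternative.} With $\bP_1$-probability $1-O(1/S)$ we have $s_1^2\le CS^{3/5}$. For $p=3$ this bound is deterministic. For $p=2$ it follows from \eqref{eq:pathwise}, since the averages of the variables \eqref{eq:three} have bounded means and variances $O(1/S)$ also at rate $r$. On this event, a failure to reject after round $1$ implies $\hat\ell_1+x^{(1)}\le t_*+CS^{3/5}$. The latter has $\bP_1$-probability at most $\exp(t_*+CS^{3/5})$, which is exponentially small in $S$. Hence $\bE_1\tau=o(n_p)$.

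It remains to let $\ve\to0$ sufficiently slowly, and to use (i) for the matching lower bound.
\end{proof}

\section{The case of a common time grid}\label{sec:grid}

The discretizations in \cite[Section 4]{CX14} and \cite{CDK} use the same times $iT/n$, $1\le i\le n$, for all modes. In this section $n$ is the number of time steps, so there are $Nn$ measurements. Let $\cE_{\rm grid}$ be the smallest Type~II error at level $\alpha$ based on the exact values of the modes at these times.

\begin{theorem}\label{th:grid}
If $T\lambda_N^{2\beta}/n\to0$, then
\[
\ln\frac{\cE_{\rm grid}}{\cE^*(\alpha)}=x_0+o(1+x_0),\qquad
x_0=\frac{(\theta_1^2-\theta_0^2)^2\,T^3}{48\,\theta_0\,n^2}\sum_{k=1}^N\lambda_k^{6\beta}.
\]
Under this assumption, the ratio tends to one if and only if $T^3N^{6\beta/d+1}/n^2\to0$.
\end{theorem}

\begin{proof}
The gaps of mode $k$ have length $l_k=S_k/n$, and $l_N\to0$. We have $x_0=\frac{q^2}{48}\sum_kS_kl_k^2=o(S)$. Formulas \eqref{eq:cgap} and \eqref{eq:bgap} hold for any set of points containing the endpoints $S_k$. They show that $c_1\to0$ and $\sum c_j^2=o(x_0)$.

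On a gap with left endpoint $t_J$, we have $\bE_0[m(t)m(t')]=\frac12(1-e^{-2t_J})+O(l_k)$. Hence
\[
\bE_0\sum_jb_j^2=(2+o(1))x_0+O\Big(\sum_kl_k^2\Big)=(2+o(1))x_0,
\]
because $\sum_kS_kl_k^2\ge(S/N)\sum_kl_k^2$ by Chebyshev's sum inequality. Each term of \eqref{eq:bgap} has $L^2$ norm $O(l_k^3)$. The covariance bound from the proof of Lemma~\ref{lem:design} then gives
\[
\mathrm{Var}\Big(\sum_jb_j^2\Big)\le C\sum_kS_kl_k^4\le Cx_0^2\,\frac{S_N^2}{\sum_kS_k^3}\le\frac{Cx_0^2}S.
\]
In the last step we used $\sum_kS_k^3\ge S^3/N^2$, and $S_N\le CS/N$, which follows from Weyl's law. By Chebyshev's inequality and Lemma~\ref{lem:cond}(a), $x=(1+o(1))x_0$ outside an event of probability $O(S^{-3/4})$. The equality case of Lemma~\ref{lem:transfer} proves the formula, and Weyl's law gives the last claim.
\end{proof}

This necessary and sufficient condition has one more factor $N$ than the condition $T^3N^{6\beta/d}/n^2\to0$ that appears for estimation in \cite[Theorem 4.5]{CDK}. We can also compare the grid with the best adaptive choice of the same number of point values:
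\[
\frac{x_0}{x_2(Nn)}=\frac1{2\mu^3}\cdot\frac{N^2\sum_kS_k^3}{S^3}\ge\frac1{2\mu^3}\approx1.94.
\]
So, even for one mode, adapting the sampling times to the path nearly halves the leading term of the logarithmic loss. For $\beta=d=1$ and $N\to\infty$, the factor tends to $27/(14\mu^3)\approx7.5$.

\section{Concluding remarks}\label{sec:end}

\textsc{On the order of measurements.} Our schemes return to parts of the trajectory that they have already visited, so they describe a stored record that is costly to read. The lower bounds apply in particular to observers who must move forward in time. We do not determine the optimal expected cost for such observers.

\bigskip\noindent
\textsc{On sampling in space.} Point values and space-time averages of the projected field $\sum_{k\le N}u_kh_k$ are measurements of type $3$. The lower bounds of orders $S^{4/3}$ and $S^{7/6}$ therefore hold for any placement of such sensors. Measurements of the full solution also carry information about the higher modes, and are not covered.

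\bigskip\noindent
\textsc{On other regimes.} Unlike the conditions in \cite{CX14}, our results are asymptotic. They hold for all $\beta$ and $d$, but the level and the hypotheses are fixed. If the level is exponentially small, paths outside $\Omega_\ve$ can no longer be neglected, and the optimal adaptive design remains to be found.

\end{document}
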